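# Adaptive Grouping for Very High Dimensional Integration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Latin supercube sampling improves on Latin hypercube sampling when the user can say which input variables interact. This paper determines the best convergence rate when that information is missing. The integrand may have infinitely many variables. Its ANOVA terms have periodic mixed smoothness $\alpha>0$, and their norms are $p$-summable, $0<p\le2$, after a superexponential penalty on the order of interaction. Bounded superposition dimension is a special case of the penalty. Nothing is assumed about where the large terms are. Put $\beta=1/p-1/2$. We give an adaptive method that uses $n$ function values and has root mean square error $O(n^{-1/2-\min(\alpha,2\beta)+\epsilon})$, and we show that no method has a better exponent on this class. The best exponent is $1/2+\min(\alpha,\beta)$ for nonadaptive methods and $1/2$ for linear ones. When $\alpha\ge2\beta$, the adaptive rate is what one would get by removing the $n^2$ largest interactions and applying Monte Carlo to the rest. The adaptive exponent remains optimal when the integrand is also a sum of functions of disjoint, unknown groups of at most $q\ge2$ variables.

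## 1 Introduction

We wish to estimate

$$I=\int_{[0,1)^d}f(X)\,dX$$

from $n$ values of $f$, when $d$ is much larger than $n$, or infinite.

Monte Carlo (MC) has error of order $n^{-1/2}$ for every $d$. Methods that do better exploit structure in the ANOVA decomposition $f=\sum_uf_u$, where $f_u$ is the interaction among the variables in $u$. In Owen's Latin supercube sampling (LSS) [15], the user partitions the variables into small groups and applies a quasi-Monte Carlo (QMC) rule to each. Interactions within groups are integrated with QMC accuracy, and the others at the MC rate. Owen leaves the partition to the skill of the user. He closes by suggesting that broad classes of integrands may have their variation concentrated in small subsets of variables.

This raises a question: is concentration enough, or must one also know where it occurs? One might expect $n$ evaluations to locate and remove at most about $n$ interactions. The purpose of this article is to show that they can have the effect of removing about $n^2$.

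We measure concentration by $p$-summability of the ANOVA terms. The terms beyond the $m$ largest then have total $L^2$ norm $O(m^{-\beta})$, where $\beta=1/p-1/2$. Removing $m$ terms and applying MC to the rest would leave an error of order $m^{-\beta}n^{-1/2}$. For the class defined in Section 2, which also imposes smoothness $\alpha$ and a penalty on high order interactions, the results are as follows.

| Methods | Best error exponent | Equivalent $m$ when $\alpha\ge2\beta$ |
|---|---|---|
| Linear, including LSS with any preset partition | $1/2$ | $1$ |
| Nonadaptive, including medians of QMC rules | $1/2+\min(\alpha,\beta)$ | $n$ |
| Adaptive | $1/2+\min(\alpha,2\beta)$ | $n^2$ |

### 1.1 Examples

**Low superposition dimension.** Suppose that $f$ has no interactions above some fixed order, which is at least two. This idealizes the low effective dimension of Caflisch, Morokoff and Owen [3]. Suppose also that $\sum_u\|\partial^uf_u\|_2\le1$, where $\partial^u$ differentiates once in each variable of $u$. Here periodicity is not needed. The three exponents are $1/2$, $1$ and $3/2$. The last is the exponent of scrambled nets in fixed dimension, now holding uniformly in $d$.

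**Unknown weights.** In Korobov spaces of smoothness $\alpha>1/2$ with unknown product weights $\gamma_j$, Goda and Krieg [7] obtain error $O(n^{-1/2-\alpha+\epsilon})$ uniformly in $d$ when $\sum_j\gamma_j^{1/\alpha}<\infty$. Our method obtains that rate from a bound on $\sum_j\gamma_j^{2/\alpha}$, although unlike theirs it must be told $\alpha$ and the bound.

**Unknown groups.** The ideal integrand for LSS is a sum of functions of small disjoint groups. Within our class, its exponent is $1/2+\alpha$ when the groups are known and $1/2+\min(\alpha,2\beta)$ when they are not.

### 1.2 Outline of this article

**Background.** Section 2 defines the integrands and the types of method. Section 3 surveys earlier work and records two standard tools.

**New results.** Section 4 introduces adaptive grouping. Section 5 bounds its error in Theorem 1, the main result. Section 6 proves lower bounds and completes the table in Theorem 2. Section 7 treats disjoint groups in Theorem 3. Conclusions appear in Section 8.

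## 2 Functional ANOVAs

### 2.1 The integrands

We take $d=\infty$, which includes every finite $d$. Write $X=(X^1,X^2,\dots)$, add points modulo 1, and put $e(t)=\exp(2\pi\sqrt{-1}\,t)$. A frequency $h$ is an integer sequence with finite support $u(h)$. Let $r(h)=\prod_{j\in u(h)}|h_j|$ and $|h|_1=\sum_j|h_j|$.

A real square integrable $f$ is the sum of its ANOVA terms over finite sets $u$ [15, Section 10]. The term $f_u$ is the part of the Fourier series with $u(h)=u$. For $\alpha>0$ define

$$\|f_u\|^2=\sum_{u(h)=u}r(h)^{2\alpha}|\hat f(h)|^2,\qquad \|f_\emptyset\|=|I|.$$

Fix $0<p\le2$ and penalties $\Gamma_k\in[1,\infty]$ with $\Gamma_0,\Gamma_1,\Gamma_2<\infty$ and $\Gamma_k^{1/k}\to\infty$.

**Definition 1** *Put $a_u=\Gamma_{|u|}\|f_u\|$, with $\infty\cdot0=0$. The class $\mathcal F$ consists of those $f$ with $\sum_ua_u^p\le1$.*

One may take $\Gamma_k=(k!)^\delta$ for any $\delta>0$. Taking $\Gamma_k=\infty$ for large $k$ bounds the superposition dimension. The class is invariant under permutations of the variables, and its members satisfy $\sum_ua_u^2\le1$. Throughout,

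$$\beta=\frac1p-\frac12,\qquad\lambda=\min(\alpha,2\beta).$$

### 2.2 The methods

A method evaluates $f$ at no more than $n$ points and returns an estimate $\hat I$. It may be randomized and may depend on the class. All its steps are assumed measurable, and only evaluations are counted.

An *adaptive* method may use earlier values to choose later points, and a *nonadaptive* one may not. A *linear* method is a weighted sum of values whose points and weights do not depend on $f$.

The *error* on a class is $\sup_f(E(\hat I-I)^2)^{1/2}$. The *exponent* for a type of method is the supremum of those $x$ for which error $O(n^{-x})$ is attainable.

### 2.3 Low and high frequencies

Let $n\ge2$. We write $A\lesssim A'$ if $A\le C_\epsilon n^\epsilon A'$ for every $\epsilon>0$. Here $C_\epsilon$ may depend on the class and on other quantities declared constant, but not on $f$ or $n$.

Let $s\ge2$ be the least integer such that $\Gamma_k\ge n^{2\alpha+2}$ for all $k>s$. Then $s=o(\log n)$. Put $L=\lceil(4\alpha+2)\log_2n\rceil$. The binomial theorem gives

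$$\binom{\ell+k}{k}\le(1+\epsilon)^\ell(1+1/\epsilon)^k.\tag{1}$$

Thus $\binom{L+2s}{2s}\lesssim1$, and also $B^s\lesssim1$ for any constant $B$. For $j\le s$ and $1\le w\le2^sn$, the number of $j$-tuples of nonzero integers whose product has absolute value at most $w$ is at most

$$w^{1+\epsilon}(2\zeta(1+\epsilon))^j\ \text{ for every }\epsilon>0,\quad\text{and hence is }\lesssim w.\tag{2}$$

Call $h\ne0$ *$w$-low* if $|u(h)|\le s$ and $r(h)<w$, and *$w$-high* otherwise. Define

$$\mathcal E_w(u)=\sum_{u(h)=u,\ h\ w\text{-high}}(1+\log|h|_1)\,|\hat f(h)|^2.$$

**Proposition 1** *Let $f\in\mathcal F$, let $B\ge1$ be constant and let $1\le w\le n$. Then*

$$B^{|u|}\|f_u\|\lesssim a_u,\qquad B^{|u|}\mathcal E_w(u)\lesssim w^{-2\alpha}a_u^2.$$

*If $|u|>s$, then $B^{|u|}\mathcal E_w(u)\lesssim n^{-2\alpha-2}a_u^2$.*

**Proof:** The sequence $kB^k/\Gamma_k$ is bounded, which gives the first claim. Note that $|h|_1\le|u|r(h)$. If $|u|\le s$ and $r(h)\ge w$, then $1+\log|h|_1\lesssim(r(h)/w)^{2\alpha}$, and so $\mathcal E_w(u)\lesssim w^{-2\alpha}\|f_u\|^2$. If $|u|>s$, then

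$$\mathcal E_w(u)\le C|u|\,\|f_u\|^2\le C|u|\,\Gamma_{|u|}^{-1}n^{-2\alpha-2}a_u^2.\qquad\blacksquare$$

## 3 Previous Methods

### 3.1 Known and unknown structure

The weighted spaces of Sloan and Woźniakowski [17] specify in advance which interactions matter. So do the decomposition methods of Kuo et al. [11] and of Dick and Gnewuch [5], who also charge more for evaluations involving more variables. For holomorphic integrands with a known $p$-summable anisotropy, Zech and Schwab [22] obtain the deterministic exponent $2/p-1$. Their doubling of $1/p$ is the closest precedent for ours. A related square root saving occurs in cubature for all polynomials of a given degree, as in Kuperberg [12].

The median rules of Goda and L'Ecuyer [8] and Goda and Krieg [7] need no weights. They are nonadaptive, so the second row of the table limits them. Gerstner and Griebel [6] grow Smolyak's sparse grids [18] adaptively, spending evaluations on each interaction they include. Heinrich [9] showed that a pilot stage can improve the rate of randomized integration, for sequence spaces with mixed norms.

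Variables that do not interact can be moved together. That idea is standard for sparse Jacobians [4] and for traces of matrices [19], where the pattern of interactions is known. We apply Smolyak's differencing to the groupings themselves, and search among the differences.

### 3.2 Lattice rules and medians

Lattice rules with a random prime number of points are due to Bakhvalov [1]. We use a variant of the construction of Kritzer et al. [10].

Let $\mathcal K$ be a finite set of nonzero frequencies. Let the integer $M\ge\max(2,2|\mathcal K|)$ bound the absolute values of their entries. Choose a prime $N$ uniformly from $(M,2M]$. Choose $z$ uniformly modulo $N$, subject to $k\cdot z\not\equiv0$ for all $k\in\mathcal K$. With an independent uniform rotation $\eta$, put

$$Q(g)=\frac1N\sum_{a=1}^Ng(az/N+\eta).$$

**Proposition 2** *Let $g(\theta)=e(k\cdot\theta)$ with $k\neq0$. Then $EQ(g)=0$ and $E|Q(g)|^2\le C(1+\log|k|_1)/M$ for an absolute constant $C$. If $k\in\mathcal K$, then $Q(g)=0$.*

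**Proof:** We have $Q(g)=e(k\cdot\eta)1_{k\cdot z\equiv0}$. Unless $N$ divides every entry of $k$, an unrestricted $z$ has $k\cdot z\equiv0$ with probability $1/N$. The restriction on $z$ therefore has probability at least $1/2$, and at most doubles any probability. There are at least $cM/\log M$ primes in $(M,2M]$, and at most $\log|k|_1/\log M$ of them divide a given nonzero entry of $k$. ∎

**Proposition 3** *Suppose that for every $f\in\mathcal F$ an estimate uses at most $N$ evaluations on average, and is within $\delta$ of $I$ with probability at least $7/8$. Then some method with $O(N\log n)$ evaluations has mean square error at most $\delta^2+n^{-2\alpha-1}$. It is nonadaptive if the original estimate is.*

**Proof:** Abandon a run, returning zero, if it asks for more than $8N$ values. Each run succeeds with probability at least $3/4$. Take the median of $O(\log n)$ independent runs and move it to the nearest point of $[-1,1]$. Hoeffding's inequality gives the result. ∎

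## 4 Adaptive Grouping

### 4.1 Groupings from a random tree

Give each variable an independent *address*, an infinite string of fair bits. For a binary word $v$, let $S_v$ be the set of variables whose addresses begin with $v$.

A *tree* $T$ is a finite, possibly empty, set of words that is closed under taking prefixes. Its *tips* are the $v\in T$ with $v0,v1\notin T$. Its *cells* are the $|T|+1$ words outside $T$ whose proper prefixes all lie in $T$. As $c$ ranges over the cells, the sets $S_c$ partition the variables. We call this the *grouping by $T$*. The empty tree puts all variables in one group.

For a finite set $u$, let

$$\tau(u)=\{v:|S_v\cap u|\ge2\}.$$

Almost surely this is a tree, the smallest one that separates the variables of $u$. We say that $u$ is *alive* in $T$ if $T\subseteq\tau(u)$. Equivalently, $|S_v\cap u|\ge2$ for every tip $v$ of $T$.

### 4.2 Corrections

Let $U$ be uniform on $[0,1)^\infty$, and let $\theta=(\theta_c)$ have one coordinate for each cell of $T$. Consider the point with $X^j=U^j+\theta_c$ for $j\in S_c$. This reuses one coordinate under many rotations, which by itself is a poor method [15, Section 7.3]. Averaging over $\theta$ integrates $f_u$ correctly if the variables of $u$ lie in different cells, but can fail otherwise. We repair the failures by differencing.

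At each tip $v$, let each of the cells $v0$ and $v1$ read either $\theta_{v0}$ or $\theta_{v1}$. Give each of these four choices weight $1/2$ if the two cells read different coordinates, and $-1/2$ if they read the same one. Every other cell reads its own coordinate. Define $g_T(\theta)$ by summing, over all combinations of choices, the product of the weights times $f$ at the resulting point.

For $f=e(h\cdot X)$, write $g_T=e(h\cdot U)g_{T,h}$. With $k_v=\sum_{j\in S_v}h_j$,

$$g_{T,h}(\theta)=\prod_{\text{tips }v}\Big(-\frac12\prod_{b=0}^1\big(e(k_{vb}\theta_{v0})-e(k_{vb}\theta_{v1})\big)\Big)\prod_{\text{other cells }c}e(k_c\theta_c).\tag{3}$$

This vanishes identically unless $u(h)$ is alive in $T$. Put $\chi_v=1_{k_v=0}$. Then

$$\delta_T(h):=\int g_{T,h}\,d\theta=\prod_{\text{tips }v}(\chi_{v0}\chi_{v1}-\chi_v)\prod_{\text{other cells }c}\chi_c,\qquad|\delta_T(h)|\le1.\tag{4}$$

**Proposition 4** $\sum_T\delta_T(h)=1_{h=0}$.

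**Proof:** Let $\Sigma_v$ be the sum of the products (4) over trees rooted at $v$, including the empty one. Only finitely many terms are nonzero. Separating the empty tree, the tree $\{v\}$ and the larger trees gives

$$\Sigma_v=\chi_v+(\chi_{v0}\chi_{v1}-\chi_v)+(\Sigma_{v0}\Sigma_{v1}-\chi_{v0}\chi_{v1})=\Sigma_{v0}\Sigma_{v1}.$$

If $v\notin\tau(u(h))$, then $\Sigma_v=\chi_v$. The full sum is therefore the product of $\chi_c$ over the cells of $\tau(u(h))$. When $h\neq0$, one of those cells contains exactly one variable of $u(h)$, and its factor is zero. When $h=0$ the product is one. ∎

### 4.3 Counting trees

Let $\mathcal T$ be the set of trees with at most $L$ words and at most $s$ tips. For $T\in\mathcal T$, a value of $g_T$ costs at most $4^s\lesssim1$ evaluations.

**Lemma 1**

*(a) The number of trees in $\mathcal T$ with $\ell$ words is $\lesssim2^\ell$.*

*(b) For $1\le x<2$, $Ex^{|\tau(u)|}\le(x/(2-x))^{|u|}$. The number of trees $T\subseteq\tau(u)$ with $|T|\le\ell$ is at most $\binom{\ell+|u|}{|u|}$.*

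*(c) For each $\epsilon>0$ there is a constant $B$ such that, for all nonempty $u$ and all $T'\in\mathcal T$,*

$$E\Big(\sum_{T\in\mathcal T,\ T'\subseteq T\subseteq\tau(u)}2^{|T|}\ \Big|\ \text{the grouping by }T'\Big)\le n^\epsilon B^{|u|}2^{|T'|}1_{T'\subseteq\tau(u)}.$$

**Proof:** (a) A tree is determined by listing its words in depth-first order and recording which children each has. At most $2s$ words have zero or two children. Once their positions are chosen, each word has two possibilities. The count is at most $\binom{L+2s}{2s}2^\ell$.

(b) We prove the moment bound for $|\tau(u)\setminus T'|$, given the grouping by any $T'$. Visit the words $v$ of $\tau(u)\setminus T'$, shorter ones first, revealing the next bit of each variable in $S_v\cap u$. At each visit these bits fail to agree with conditional probability at least $1/2$. Such a split can happen at most $|u|-1$ times. The number of visits is thus stochastically at most a sum of $|u|$ independent geometric variables, each with generating function $x/(2-x)$.

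Since $\tau(u)$ has at most $|u|$ tips, it is a disjoint union of at most $|u|$ downward paths. A subtree meets each path in an initial segment. Counting the possible lengths gives the second claim.

(c) The sum vanishes unless $T'\subseteq\tau(u)$, and by (b) it is at most

$$\binom{L+|u|}{|u|}\,2^{|T'|}\,(2/x)^L\,x^{|\tau(u)\setminus T'|}.$$

Take $x$ close to 2, and apply (1) and the conditional moment bound. ∎

This lemma explains the square. Suppose $f$ has $m$ terms of bounded order. There are $\lesssim2^\ell$ trees of size $\ell$ in $\mathcal T$, and on average $\lesssim m2^{-\ell}$ of them have a living term. The smaller of $2^\ell$ and $m2^{-\ell}$ never exceeds $\sqrt m$. It remains to find the trees that matter and to decide how many points each should receive.

### 4.4 The pilot stage

Fix a constant integer $J\ge1$. Here and in Section 5, $n$ is a design parameter and a power of $2^J$. The cost will be slightly larger than $n$. For $0\le i\le J$ put

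$$w_i=n^{i/J},\qquad K_i=n/w_i,\qquad t_i=w_i^{-2\alpha}K_i^{-4/p},\qquad\mathcal E_i(T)=\sum_{u\text{ alive in }T}\mathcal E_{w_i}(u).$$

For nonempty $T\in\mathcal T$ and $i<J$, we test whether $\mathcal E_i(T)$ is large. Like the importance measures of Liu and Owen [14], the test uses mixed differences. Let $\Delta_\xi f(X)=f(X+\xi)-f(X)$, and draw a list of directions $\xi$ as follows.

1. For each tip $v$, split $S_v$ in two by fresh fair coins. For each part, take a direction with independent $U[0,1)$ entries on that part and zeros elsewhere.
2. Choose $k$ uniformly from $\{1,\dots,s\}$, and color the variables independently and uniformly with $k$ colors. Choose $(\ell_1,\dots,\ell_k)$ uniformly among nonnegative integer vectors with sum $\log_2w_i$. For each color $\nu$, take a direction with independent $U[0,2^{-\ell_\nu})$ entries on that color and zeros elsewhere. List this direction $\lceil\alpha\rceil$ times.

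Let $Y=(\prod_\xi\Delta_\xi)f(X)$ for an independent uniform $X$. This costs at most $D=2^{(\lceil\alpha\rceil+2)s}\lesssim1$ evaluations.

Test $(T,i)$ *passes* if the average of $R_i$ copies of $Y^2$ exceeds $t_i$. The copies share the addresses and are otherwise independent, as are different tests. Lemma 2 specifies $R_i$. We regard every test as defined, but carry out only those that are needed.

The *parent* of a nonempty tree is obtained by deleting its lexicographically first tip. This does not increase the number of tips. Put $\mathcal L_J=\emptyset$. For $i=J-1,\dots,0$, place $T\in\mathcal T$ in the list $\mathcal L_i$ if any of the following holds:

- $2^{|T|}\le K_i$;
- $T\in\mathcal L_{i+1}$;
- the parent of $T$ is in $\mathcal L_i$ and test $(T,i)$ passes.

Each tree is the parent of at most $L+1$ others, so building $\mathcal L_i$ takes at most $(L+1)|\mathcal L_i|$ tests.

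### 4.5 The estimate

For $T\in\mathcal L_0$, let $i=i(T)$ be the largest index with $T\in\mathcal L_i$. Let $\mathcal K$ contain the nonzero frequencies $k$ in $\theta$ that have at most $s$ nonzero entries and $r(k)\le2^sw_{i+1}$. Let $Q_T$ be the rule of Proposition 2 with $M=2|\mathcal K|$. By (1) and (2), $2^sw_{i+1}\le M\lesssim w_{i+1}$.

Given the lists, draw these rules independently, and draw one fresh rotation $U$ common to all the $g_T$. The estimate is

$$\hat I=\sum_{T\in\mathcal L_0}Q_T(g_T).\tag{5}$$

In both stages, each point is a uniform point plus an independent displacement. Changing $f$ on a null set therefore has no effect.

## 5 Accuracy of Adaptive Grouping

### 5.1 The tests

In this subsection the addresses are held fixed. Given the directions, $Y$ is a function of $X$ with Fourier coefficients $\phi(h)\hat f(h)$, where

$$\phi(h)=\prod_\xi(e(h\cdot\xi)-1),\qquad|\phi(h)|\le D.$$

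**Proposition 5** *Let $u=u(h)$. Then $\phi(h)=0$ unless $u$ is alive in $T$, and $|\phi(h)|\lesssim(2^{|u|}r(h)/w_i)^\alpha$. There is a number $\kappa>0$ with $1/\kappa\lesssim1$ such that $E|\phi(h)|^2\ge\kappa$ whenever $u$ is alive in $T$, $|u|\le s$ and $r(h)\ge w_i$.*

**Proof:** The factor from a tip vanishes unless both parts meet $u$. This proves the first claim.

Let $x_\nu$ be the sum of $|h_j|$ over color $\nu$. The factor from that color has modulus at most $(2\pi)^{\lceil\alpha\rceil}(2^{-\ell_\nu}x_\nu)^\alpha$. Since $\prod_\nu x_\nu\le2^{|u|}r(h)$, the upper bound follows.

For the lower bound, both parts of a given tip meet $u$ with probability at least $1/2$, and the factor from that tip then has mean square 4. The tips are independent of each other and of step 2, so they do not decrease $E|\phi(h)|^2$.

Put $\kappa=\exp(-s)\big/\big(s\binom{L+s}{s}\big)$. With probability at least $\kappa$, step 2 chooses $k=|u|$, gives the variables of $u$ distinct colors, and has $2^{\ell_\nu}\le2|h_j|$ whenever $j\in u$ has color $\nu$. Suitable $\ell_\nu$ exist because $\sum_{j\in u}\lceil\log_2|h_j|\rceil\ge\log_2w_i$. On this event the color factors are independent, and each $|h\cdot\xi|$ is uniform on some $[0,x)$ with $x\ge1/2$. Then

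$$E|e(h\cdot\xi)-1|^2=2-\frac{\sin2\pi x}{\pi x}\ge1.$$

By Jensen's inequality the moment of order $2\lceil\alpha\rceil$ is also at least one. ∎

A large mean square could hide in a narrow spike. The next result limits such spikes, uniformly in the dimension. Its proof adapts the usual induction for Bonami's inequality [2].

**Proposition 6** *For $1\le w\le n$ there is a number $H_w\lesssim w$ such that $\|g\|_4^4\le H_w\|g\|_2^4$ for every real $g$ having only $w$-low frequencies.*

**Proof:** Suppose $E(Z'\mid Z)=0$, and put $a=\|Z\|_4$ and $b=\|Z'\|_4$. Hölder's inequality gives

$$E(Z+Z')^4\le a^4+6a^2b^2+4ab^3+b^4\le(a^2+4b^2)^2.$$

Split $g$ into its average over $X^1$ and the remainder, then split both pieces on $X^2$, and so on. For finitely many variables this yields $\|g\|_4^2\le\sum_u4^{|u|}\|g_u\|_4^2$.

By (2), each $g_u$ has at most $F\lesssim w$ frequencies. Hence $\|g_u\|_4^2\le\|g_u\|_\infty\|g_u\|_2\le\sqrt F\,\|g_u\|_2^2$, and we may take $H_w=16^sF$. Fatou's lemma extends this to infinitely many variables. ∎

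**Lemma 2** *There are $R_i\lesssim w_{i+1}$ and $1\le\Lambda\lesssim1$, not depending on $f$, $T$ or the addresses, with the following properties.*

*(a) Test $(T,i)$ passes with probability $\lesssim K_i^2\sum_{u\text{ alive in }T}2^{\alpha p|u|}\|f_u\|^p$.*

*(b) It fails with probability at most $n^{-2\alpha}$ if*

$$\mathcal E_i(T)\ge\Lambda\big(t_i+\mathcal E_{i+1}(T)\big).\tag{6}$$

**Proof:** (a) By Markov's inequality, the probability is at most $\min(1,EY^2/t_i)\le(EY^2/t_i)^{p/2}$. Proposition 5 gives

$$EY^2\lesssim w_i^{-2\alpha}\sum_{u\text{ alive in }T}4^{\alpha|u|}\|f_u\|^2.$$

Now use subadditivity of $x^{p/2}$.

(b) Consider the frequencies that are $w_i$-high and $w_{i+1}$-low, with support alive in $T$. Let $W$ be the sum of $|\hat f(h)|^2$ over them. Then

$$\mathcal E_i(T)-\mathcal E_{i+1}(T)\le(1+\log(sn))W.$$

The sum of $|\phi(h)\hat f(h)|^2$ over the same frequencies lies in $[0,D^2W]$ and has mean at least $\kappa W$. It is therefore at least $\kappa W/2$ with probability at least $\pi_0=\kappa/(2D^2)$. Call the directions *good* when this occurs.

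Put $y_0^2=8t_i/\pi_0$. We can choose $\Lambda\lesssim1$ so that (6) implies

$$\kappa W/2\ge\max\big(y_0^2,\ 16D^2\mathcal E_{i+1}(T)\big).$$

Fix good directions. Let $Y'$ be the $w_{i+1}$-low part of $Y$, and put $y=\|Y'\|_2$. Then $y\ge y_0$ and $\|Y-Y'\|_2\le y/4$. With $H=H_{w_{i+1}}$ and $c=4\sqrt H$, Proposition 6 gives

$$\|(|Y'|-cy)_+\|_2^2\le\frac{\|Y'\|_4^4}{c^2y^2}\le\frac{y^2}{16}.$$

Two uses of the triangle inequality now give $\|\min(|Y|,cy)\|_2\ge y/2$. Since $\min(|Y|,cy_0)\ge(y_0/y)\min(|Y|,cy)$, we also have $\|\min(|Y|,cy_0)\|_2\ge y_0/2$.

Averaging over the directions, $\min(Y^2,c^2y_0^2)$ has mean at least $2t_i$. It is bounded by $128Ht_i/\pi_0$. By Chernoff's inequality, the test fails with probability at most $\exp(-R_i\pi_0/(512H))$. Take $R_i=\lceil1024\,\alpha H\pi_0^{-1}\log n\rceil$. ∎

### 5.2 The lists

We now average over the addresses as well. What the list $\mathcal L_i$ overlooks is measured by

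$$\Phi_i=E\sum_{T\in\mathcal T\setminus\mathcal L_i}2^{|T|}\mathcal E_i(T).$$

**Lemma 3** *For $f\in\mathcal F$ and $0\le i\le J$, we have $E|\mathcal L_i|\lesssim K_i$ and $\Phi_i\lesssim n^{-2\lambda}$.*

**Proof:** Lemma 1(c) with $T'=\emptyset$ shows that $u$ is alive, on average, in at most $n^\epsilon B^{|u|}2^{-\ell}$ trees of $\mathcal T$ of size $\ell$. By Lemma 2(a) and Proposition 1, the expected number of trees of size $\ell$ that pass test $i$ is $\lesssim K_i^22^{-\ell}$. By Lemma 1(a) it is also $\lesssim2^\ell$, and hence it is $\lesssim K_i$. There are $\lesssim K_i$ trees with $2^{|T|}\le K_i$. Summing over $\ell\le L$ gives $E|\mathcal L_i|\lesssim K_i+E|\mathcal L_{i+1}|$, and the first claim follows.

Lemma 1(c) and Proposition 1 also give

$$E\sum_{T\in\mathcal T}2^{|T|}\mathcal E_i(T)\lesssim w_i^{-2\alpha}.\tag{7}$$

Using $\min(t,x)\le t^{1-p/2}x^{p/2}$ and subadditivity, they give

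$$E\sum_{T\in\mathcal T}2^{|T|}\min(t_i,\mathcal E_i(T))\lesssim t_i^{1-p/2}w_i^{-\alpha p}=w_i^{-2\alpha}K_i^{-4\beta}\le n^{-2\lambda}.\tag{8}$$

By (7), $\Phi_J\lesssim n^{-2\alpha}$. For $i<J$, let $\mathcal B_i$ be the set of trees in $\mathcal T\setminus\mathcal L_i$ whose parents are in $\mathcal L_i$. The empty tree is in $\mathcal L_i$. By following parents, we see that every $T\in\mathcal T\setminus\mathcal L_i$ contains some $T'\in\mathcal B_i$.

The event $T'\in\mathcal B_i$ depends only on tests of subtrees of $T'$. It is therefore determined by the grouping by $T'$ and by randomness independent of the addresses. We may thus apply Lemma 1(c) on that event to each $u$ with $|u|\le s$. For $|u|>s$ we use the same lemma with $T'=\emptyset$ and the last part of Proposition 1. The result is

$$\Phi_i\lesssim n^{-2\alpha-2}+E\sum_{T'\in\mathcal B_i}2^{|T'|}\mathcal E_i(T').$$

Every $T'\in\mathcal B_i$ failed test $i$ and lies outside $\mathcal L_{i+1}$. Those satisfying (6) contribute $\lesssim n^{-2\alpha}$, by Lemma 2(b) and (7). The others satisfy

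$$\mathcal E_i(T')\le\Lambda\big(\min(t_i,\mathcal E_i(T'))+\mathcal E_{i+1}(T')\big).$$

By (8), $\Phi_i\lesssim n^{-2\lambda}+\Phi_{i+1}$. Since $J$ is constant, downward induction completes the proof. ∎

### 5.3 The error

**Theorem 1** *For every $\epsilon>0$ there are adaptive methods with at most $n$ evaluations whose error on $\mathcal F$ is*

$$O\big(n^{-1/2-\min(\alpha,2\beta)+\epsilon}\big).$$

**Proof:** By Lemmas 2 and 3, the expected cost of (5), including the pilot stage, is

$$\lesssim\sum_{i<J}K_iw_{i+1}=Jn^{1+1/J}.$$

Put $\mu(h)=\sum_{T\in\mathcal L_0}Q_T(g_{T,h})$, so that $\mu(0)=1$. Parseval's identity in $U$ gives

$$E(\hat I-I)^2=\sum_{h\neq0}|\hat f(h)|^2E|\mu(h)|^2.\tag{9}$$

Given the addresses and the lists, the rules $Q_T$ are independent and unbiased. The conditional mean of $|\mu(h)|^2$ is therefore

$$\sum_{T\in\mathcal L_0}V\big(Q_T(g_{T,h})\big)+\Big(\sum_{T\in\mathcal L_0}\delta_T(h)\Big)^2,\tag{10}$$

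where $V$ denotes conditional variance.

Consider the first term, and write $i=i(T)$. By (3), $g_{T,h}$ is zero unless $u(h)$ is alive in $T$. Otherwise it is a combination of exponentials $e(k\cdot\theta)$ whose coefficients have absolute sum at most $2^s$. The entries of each $k$ are sums of the $h_j$ over disjoint sets, so $|k|_1\le|h|_1$ and $r(k)\le2^{|u(h)|}r(h)$.

If $h$ is $w_{i+1}$-low, every nonzero $k$ lies in $\mathcal K$ and the variance is zero. For other $h$, Proposition 2 makes the variance $\lesssim(1+\log|h|_1)/w_{i+1}$. Finally, $2^{|T|}\ge K_{i+1}=n/w_{i+1}$, since either $i+1=J$ or $T$ was not admitted to $\mathcal L_{i+1}$. The first term of (10) thus contributes $\lesssim(\Phi_1+\cdots+\Phi_J)/n$ to (9).

For the second term, put $u=u(h)$ and let $N_u$ be the number of subtrees of $\tau(u)$. By Proposition 4 and (4), that term is at most

$$N_u\cdot\#\{T\subseteq\tau(u):T\notin\mathcal L_0\}.$$

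If $|u|\le s$ and $|\tau(u)|\le L$, then all these subtrees are in $\mathcal T$, and $N_u\lesssim1$. Trees in $\mathcal T\setminus\mathcal L_0$ have $2^{|T|}>n$. This case contributes $\lesssim\Phi_0/n$.

In the other cases, Lemma 1(b) and (1) bound the term by $N_u^2\le B^{|u|}2^{|\tau(u)|/4}$ for a constant $B$. By Lemma 1(b) and Proposition 1, the sets with $|u|>s$ contribute $\lesssim n^{-2\alpha-2}$. On the event $|\tau(u)|>L$, use $2^{|\tau(u)|/4}\le2^{-L/2}2^{3|\tau(u)|/4}$. The same two results make this contribution $\lesssim2^{-L/2}\le n^{-2\alpha-1}$.

Lemma 3 now gives $E(\hat I-I)^2\lesssim n^{-1-2\lambda}$. Chebyshev's inequality and Proposition 3 give a method with the same bound and a fixed cost $\lesssim n^{1+1/J}$. Taking $J$ large proves the theorem. ∎

**Corollary 1** *Let $\gamma_u=\prod_{j\in u}\gamma_j$, where $\gamma_j>0$ and $\sum_j\gamma_j^{2/\alpha}\le A$. On the class $\sum_u\|f_u\|^2/\gamma_u^2\le1$, error $O(n^{-1/2-\alpha+\epsilon})$ is attainable. The method and the implied constant depend only on $\alpha$, $A$ and $\epsilon$.*

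**Proof:** Take $p=2/(1+\alpha)$, so that $2\beta=\alpha$, and take $\Gamma_k=(k!)^{\alpha/4}$. Then $\sum_u(\Gamma_{|u|}\gamma_u)^{2/\alpha}\le\sum_kA^k/\sqrt{k!}$. By Hölder's inequality, the class lies in a constant multiple of $\mathcal F$. ∎

## 6 Lower Bounds

We use three standard facts. The first is Welch's bound [21]. A Hermitian $N\times N$ matrix $A$ of rank at most $n$, with every diagonal entry equal to $t$, satisfies

$$\sum_{j\ne k}|A_{jk}|^2\ge t^2N(N/n-1).\tag{11}$$

This follows from $(\operatorname{tr}A)^2\le n\operatorname{tr}A^2$.

Second, let $f$ be a trigonometric polynomial with jointly Gaussian coefficients, and let a deterministic adaptive method evaluate it at $X_1,\dots,X_n$. Given the values, $I$ is normal with variance

$$\min_{\omega\in\mathbb R^n}V\Big(I-\sum_a\omega_af(X_a)\Big),\tag{12}$$

computed as though the points had been fixed in advance. This follows by conditioning on one value at a time; see [20].

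Third, suppose a random $f$ has $E\sum_ua_u^p\le\rho^p$, and every deterministic method of a given type has $|\hat I-I|\ge\delta$ with probability at least $1/2$. By Markov's inequality, $f/(4^{1/p}\rho)\in\mathcal F$ with probability at least $3/4$. By Fubini's theorem, every randomized method of that type has error at least $c\delta/\rho$ on $\mathcal F$.

Below, $Z_0$ is standard normal, and the other $Z$'s are complex with standard normal real and imaginary parts. All these normal variables are independent.

**Theorem 2** *There is a constant $c>0$ such that the error on $\mathcal F$ with $n$ evaluations is at least*

- *$cn^{-1/2-\min(\alpha,2\beta)}$ for adaptive methods;*
- *$cn^{-1/2-\min(\alpha,\beta)}$ for nonadaptive methods;*
- *$cn^{-1/2}$ for linear methods.*

*Each bound is attainable to within a factor $O(n^\epsilon)$, for every $\epsilon>0$.*

**Proof:** *Adaptive methods.* For distinct frequencies $h^{(1)},\dots,h^{(2n)}$, let

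$$f(X)=\frac{Z_0}{\sqrt n}+\frac1{2n}\sum_{j\ne k}\operatorname{Re}\big(Z_{jk}\,e((h^{(j)}-h^{(k)})\cdot X)\big).$$

The matrix $A_{jk}=\sum_a\omega_ae((h^{(j)}-h^{(k)})\cdot X_a)$ is Hermitian of rank at most $n$, with diagonal $t=\sum_a\omega_a$. By (11), the variance (12) is at least

$$\min_t\Big(\frac{(1-t)^2}{n}+\frac{t^2}{2n}\Big)=\frac1{3n}.$$

We may therefore take $\delta=cn^{-1/2}$. If $h^{(j)}$ is the $j$th unit vector, we may take $\rho=Cn^{2\beta}$. If it is $j$ times the first unit vector, we may take $\rho=Cn^\alpha$. Theorem 1 gives the matching upper bound.

*Linear methods.* Use the unit vectors again. The mean square error for the constant 1 is $E(1-t)^2$. Those for the real and imaginary parts of $e(X^j-X^k)$ add to $E|A_{jk}|^2$. By (11), the average of this over $j\neq k$ is at least $Et^2/(2n)$. All these functions lie in a fixed multiple of $\mathcal F$, which gives the bound. MC attains it.

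*Nonadaptive methods.* Choose $j_0$ uniformly from $\{1,\dots,8n\}$, and let

$$f(X)=\operatorname{Re}\Big(e(-X^{j_0})\sum_{j=1}^{8n}Z_je(X^j)\Big).$$

Then $I=\operatorname{Re}Z_{j_0}$, and we may take $\rho=Cn^{1/p}$. For fixed points, the data are determined by $j_0$ and by $n$ complex linear forms in $(Z_j)$ that do not depend on $j_0$. Given all of these, $I$ is normal with variance $1-\Pi_{j_0j_0}$, where $\Pi$ is a fixed orthogonal projection of rank at most $n$. This variance is at least $1/2$ with probability at least $3/4$. Hence $\delta$ may be taken constant, and the error is at least $cn^{-1/2-\beta}$. The bound $cn^{-1/2-\alpha}$ was proved above.

For the upper bound we use essentially the median rule of [7]. Apply the rule of Proposition 2 directly to $f$, with $M=n$ and $\mathcal K=\emptyset$. Put $w(u)=\max(1,n^{1-\epsilon}a_u^p)$. By (2), there are $\lesssim n^{1-\epsilon}$ frequencies $h$ that are $w(u(h))$-low. With probability tending to one, the rule integrates all of them exactly.

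Put $\lambda'=\min(\alpha,\beta)$. The rotation makes the errors from different frequencies uncorrelated, so the remaining frequencies contribute mean square

$$\lesssim\frac1n\sum_ua_u^2w(u)^{-2\alpha}\le n^{-1-2\lambda'(1-\epsilon)}\sum_ua_u^{2-2\lambda'p}\le n^{-1-2\lambda'(1-\epsilon)}.$$

The last step uses $2-2\lambda'p\ge p$. Chebyshev's inequality and Proposition 3 finish the proof. ∎

The adaptive lower bound hides nothing about the location of the interactions. For each $n$, the method may be told which ANOVA terms are present.

**Corollary 2** *Theorems 1 and 2 hold with $\alpha=1$ for nonperiodic integrands, when $\|f_u\|$ is replaced by $\|\partial^uf_u\|_2$ in Definition 1.*

**Proof:** Apply the measure preserving map $\psi(x)=1-|2x-1|$ to every variable. Expansion in cosines gives $\|f_u\circ\psi\|=\pi^{-|u|}\|\partial^uf_u\|_2$, so the upper bounds apply to $f\circ\psi$. The lower bounds use trigonometric polynomials with $|u|\le2$, for which $\|\partial^uf_u\|_2=(2\pi)^{|u|}\|f_u\|$. ∎

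## 7 Disjoint Groups

The interactions in Section 6 overlap heavily. One might hope to do better on integrands that suit LSS perfectly for some partition. Fix $q\ge2$. Let $\mathcal F_q$ contain those $f\in\mathcal F$ for which some partition into groups of at most $q$ variables has every nonzero term $f_u$ within a group.

The lower bound below uses sample compression, as in Littlestone and Warmuth [13], and a bound on maximized likelihoods, as in Shtarkov [16]. Both steps rest on one fact. A finite family of vectors in $\mathbb R^n$ contains a basis for its span in which every member has coefficients in $[-1,1]$. By Cramer's rule, a basis of maximal volume has this property.

**Theorem 3** *If the partition is given, the exponent on $\mathcal F_q$ is $1/2+\alpha$. If it is not given, the adaptive exponent is $1/2+\min(\alpha,2\beta)$.*

**Proof:** Suppose the partition is given. Take a $q$-dimensional rule from Proposition 2 with $\mathcal K=\{k\ne0:r(k)\le n\}$ and $M=2|\mathcal K|\lesssim n$. Use it in every group, with independent rotations. The mean square error is $\lesssim n^{-1}\sum_u\mathcal E_n(u)\lesssim n^{-1-2\alpha}$. The one variable example of Theorem 2 matches this, whether or not the partition is given.

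In view of Theorem 1, it remains to prove the lower bound $cn^{-1/2-2\beta}(\log n)^{-\beta}$ for an unknown partition and large $n$.

Let $m=\lceil C_0n^2\log n\rceil$, with $C_0$ chosen below. Let $G$ consist of $m$ independent uniform pairs $(j_l,k_l)$ from $\{1,\dots,20m^2\}^2$. With probability at least $0.9$, all $2m$ indices are distinct. Put

$$f(X)=\frac{Z_0}{\sqrt n}+\frac1{\sqrt m}\sum_{l=1}^m\operatorname{Re}\big(Z_l\,e(X^{j_l}-X^{k_l})\big).$$

For points $X_1,\dots,X_n$ and weights $\omega$, write $A_{jk}(\omega)=\sum_a\omega_ae(X_a^j-X_a^k)$. Say that the points *resolve* $G$ if some $\omega$ with sum one has

$$\sum_l|A_{j_lk_l}(\omega)|^2\le\frac m{1000n}.$$

Let $\mathcal V$ be the family of $2m+1$ vectors in $\mathbb R^n$ obtained by evaluating the functions $1$, $\cos2\pi(X^{j_l}-X^{k_l})$ and $\sin2\pi(X^{j_l}-X^{k_l})$ at the points.

*Step 1: fixed points and weights.* If $\sum_a\omega_a=1$, then for a uniform pair $(j,k)$,

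$$E\min(1,|A_{jk}(\omega)|^2)\ge\frac1{8n}.\tag{13}$$

To see this, sample $2n$ indices independently and form the corresponding $2n\times2n$ matrix. We claim that the sum of $\min(1,|A_{jk}|^2)$ off its diagonal is at least $n/2$. This is clear if at least $n/2$ entries exceed one in modulus. Otherwise delete one index for each such entry. At least $3n/2$ indices remain, and (11) gives the claim. Taking expectations yields (13).

*Step 2: fixed points.* Suppose $\omega$ shows that the points resolve $G$. Then $|\omega\cdot v|\le m$ for all $v\in\mathcal V$. Round these inner products, on a maximal volume basis of $\mathcal V$, to multiples of $1/m$. Let $\omega'$ be the shortest vector having the rounded inner products.

Then $|(\omega'-\omega)\cdot v|\le n/m$ for every $v\in\mathcal V$. In particular, $\omega'$ has sum at least $1/2$. Rescaling it to have sum one gives $\omega''$ with

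$$\sum_l|A_{j_lk_l}(\omega'')|^2\le\frac{8m}{1000n}+\frac{16n^2}{m}\le\frac m{100n}.\tag{14}$$

There are at most $m^{Cn}$ choices for the positions of the basis in $\mathcal V$ and for the rounded values, with $C$ an absolute constant. For each choice, $\omega''$ depends on at most $n$ pairs. Apply (13) and Chernoff's inequality to the other pairs. They show that (14) has probability at most $\exp(-m/(80n))$. Thus fixed points resolve $G$ with probability at most $m^{Cn}\exp(-m/(80n))$.

*Step 3: adaptive points.* Fix a deterministic adaptive method. The vector $y$ of observed values determines its points. Let $P_G$ be the law of $y$ given $G$.

Let $S$ be a list of at most $n$ functions, each either the constant 1 or one of the possible sines and cosines. There are at most $m^{Cn}$ such lists. Let $P_S$ be the law of $y$ when the integrand is $\sqrt{3n}$ times a combination of these functions with independent standard normal coefficients.

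For given $G$ and $y$, choose $S$ to be the first maximal volume basis of $\mathcal V$ in some fixed order. Let $\Sigma_G$ and $\Sigma_S$ be the covariance matrices of the two integrands at the points determined by $y$. The matrix $\Sigma_G$ is a weighted sum of the $vv^{\mathsf T}$, $v\in\mathcal V$, with weights at least $1/m$ and total weight at most 3. The basis property and the Cauchy–Schwarz inequality give

$$\Sigma_G\preceq\Sigma_S\preceq3nm\,\Sigma_G.$$

Under either law, each value is conditionally normal, with the mean and variance it would have for fixed points. The inequalities pass to leading principal submatrices. So at each step the two conditional laws are both nondegenerate, or are the same point mass.

On the set of $y$ for which $S$ is chosen, $P_G$ therefore has a density with respect to $P_S$. It is the ratio of the $N(0,\Sigma_G)$ and $N(0,\Sigma_S)$ densities on their common support, and is at most $(3nm)^{n/2}$. Hence

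$$P_G\le(3nm)^{n/2}\sum_SP_S.$$

The right side does not depend on $G$. By Fubini's theorem and Step 2, the method resolves $G$ with probability at most $m^{C'n}\exp(-m/(80n))$, for an absolute constant $C'$. For a large enough constant $C_0$ and all large $n$, this is below $0.1$.

*Step 4: the error.* With probability at least $0.8$, the indices are distinct and $G$ is not resolved. Then, given $G$ and the data, the variance (12) is at least

$$\min_t\Big(\frac{(1-t)^2}n+\frac{t^2}{1000n}\Big)=\frac1{1001n}.$$

So with probability at least $1/2$, the indices are distinct and $|\hat I-I|\ge cn^{-1/2}$. Given distinct indices, $E\sum_ua_u^p\le Cm^{1-p/2}$. The rescaling argument of Section 6, with $\rho=Cm^\beta$, gives error at least $cn^{-1/2}m^{-\beta}$ on $\mathcal F_2\subseteq\mathcal F_q$. ∎

## 8 Conclusions

For the smooth integrands studied here, concentration of the ANOVA decomposition improves the convergence rate even when its location is unknown. Linear rules gain nothing from it in the worst case. With enough smoothness, medians of lattice rules gain $\beta$ in the exponent and adaptive grouping gains $2\beta$, which is the most that any method can gain. For integrands made of small disjoint groups, being told the groups improves the exponent exactly when $\alpha>2\beta$.

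These results concern rates in the number of evaluations. The method uses signed weights and needs the parameters and radius of the class. Its constants are large, and we make no claim about practical sample sizes. It would be useful to have a version that chooses its thresholds from the data and, like Latin hypercube sampling, is never much worse than MC on any square integrable integrand.
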